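# Distributed $\mathscr H_2$ controller synthesis for interconnected linear discrete-time systems with sharp worst-case communication bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known dissipativity-based convex conditions for distributed $\mathscr H_2$ control over an arbitrary graph yield $3N$ scalar communication channels for a plant with $N$ scalar interconnection channels. They also exclude disturbances that act directly on measurements or interconnections. We characterize all channel dimensions for which a controller with a dissipativity certificate exists. Whenever the synthesis inequalities are feasible, $N+\mu\le 3N/2$ channels suffice, where $\mu$ is the weight of a maximum cut of the graph. If the plant is well-posed and has no feedthrough from control inputs to measurements, $N$ channels suffice. Both numbers are optimal in the worst case on every graph: the first among certified controllers, the second among all linear time-invariant distributed controllers. On bipartite graphs, the first is optimal in this larger class too. An extension of the certificate removes the restriction on the disturbances without raising the controller order.

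## 1. Introduction

In power grids, irrigation systems and other large networks, local controllers cooperate by exchanging signals at every sampling instant. The number of these signals is therefore part of the cost of a design.

Langbort et al. (2004) used dissipativity (Willems, 1972) to express distributed $\mathscr H_\infty$ synthesis over an arbitrary graph by linear matrix inequalities (LMIs). Van Horssen and Weiland (2016) treated discrete time, and Chen et al. (2019) obtained bilinear conditions for the continuous-time $\mathscr H_2$ problem. The result closest to ours is Proposition 3.2 of Steentjes et al. (2020). It shows that a discrete-time $\mathscr H_2$ controller, certified by local storage functions and neutral supply functions, exists if and only if certain LMIs are feasible. It assumes that no disturbance enters a measurement or an interconnection signal directly. As in Langbort et al. (2004), an edge with $n_{ij}$ plant signals in each direction receives $3n_{ij}$ controller signals in each direction.

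Among later developments, Stürz et al. (2021) allow directed graphs and distribute the $\mathscr H_\infty$ design computation. Rösinger and Scherer (2020, 2024) convexify related gain-scheduling problems with full block scalings. To our knowledge, the number of channels that distributed synthesis with neutral supply functions requires has not been determined.

We determine this number in the worst case. Let $m_{ij}$ count the signals sent by controller $i$ to controller $j$. Let $r$ be the rank of the network's feedthrough from control inputs to measurements, with $r=\infty$ for an ill-posed plant. If the LMIs are feasible, the same $\mathscr H_2$ bound is achieved with
$$m_{ij}+m_{ji}\le 2n_{ij}+\min\{n_{ij},r\}$$
on every edge, in place of $6n_{ij}$. It is also achieved by a controller whose total channel count exceeds the plant's by at most the weight of a maximum cut. With a certificate that extends that of Steentjes et al. (2020), neither statement needs their assumptions on the disturbances.

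The factor three comes from a matrix completion with prescribed inertia (Dullerud and D'Andrea, 2004; Langbort et al., 2004). Applied edge by edge with unequal dimensions, that completion already gives $m_{ij}+m_{ji}\le3n_{ij}$, and we regard this much as implicit in those papers. Our starting point is that inertia is constrained only at the vertices, so it can be moved through the graph by a circulation. The resulting characterization, the rank and maximum-cut bounds, and the lower bounds are our main contributions.

Section 2 introduces the systems and the certificate. Section 3 contains the existence conditions and the construction. Section 4 gives examples that attain the bounds, and Section 5 concludes. Three known lemmas are collected in Appendix A.

### Basic nomenclature

We write $\operatorname{col}$ for vertical stacking, $\operatorname{diag}$ for block-diagonal matrices and $x^+(k):=x(k+1)$. A symmetric matrix $X$ has $\operatorname{in}_+X$ positive and $\operatorname{in}_-X$ negative eigenvalues. Dimensions may be zero, and a definiteness condition on the zero space is void.

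An *array* on a graph is a family of integers $a_{ij}$ that vanish unless $\{i,j\}$ is an edge. For a vertex set $S$, put
$$a(S):=\sum_{i\in S,\ j\notin S}a_{ij}.$$
An array $c$ is a *circulation* if $c_{ij}=-c_{ji}$ and $\sum_jc_{ij}=0$ for every $i$. In that case $c(S)=0$ for all $S$.

## 2. Preliminaries

The plant consists of subsystems $\mathcal P_i$, $i=1,\dots,L$, given by
$$
\begin{pmatrix}x_i^+\\o_i\\z_i\\y_i\end{pmatrix}=
\begin{pmatrix}
A_i^{\rm TT}&A_i^{\rm TS}&B_i^{{\rm T}d}&B_i^{{\rm T}u}\\
A_i^{\rm ST}&A_i^{\rm SS}&B_i^{{\rm S}d}&B_i^{{\rm S}u}\\
C_i^{z\rm T}&C_i^{z\rm S}&D_i^{zd}&D_i^{zu}\\
C_i^{y\rm T}&C_i^{y\rm S}&D_i^{yd}&0
\end{pmatrix}
\begin{pmatrix}x_i\\s_i\\d_i\\u_i\end{pmatrix}.\tag{1}
$$
Here $x_i\in\mathbb R^{k_i}$ is the state, $d_i$ the disturbance, $u_i$ the control input, $z_i$ the performance output and $y_i$ the measurement. The signals $o_i=\operatorname{col}_jo_{ij}$ and $s_i=\operatorname{col}_js_{ij}$ are coupled by $s_{ji}=o_{ij}\in\mathbb R^{n_{ij}}$, where $n_{ij}=n_{ji}$ and $n_{ii}=0$. The edges of the graph are the pairs with $n_{ij}>0$.

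A distributed controller consists of subsystems
$$\operatorname{col}(\xi_i^+,o_i^{\mathcal C},u_i)=\Theta_i\operatorname{col}(\xi_i,s_i^{\mathcal C},y_i),\qquad s_{ji}^{\mathcal C}=o_{ij}^{\mathcal C}\in\mathbb R^{m_{ij}},\tag{2}$$
where $m$ is a nonnegative array. We do not require $m_{ij}=m_{ji}$. Define
$$N:=\sum_{i,j}n_{ij},\qquad M:=\sum_{i,j}m_{ij},\qquad \mu:=\max_Sn(S).$$
Then $\mu\le N/2$, with equality exactly for bipartite graphs.

An interconnection is *well-posed* if its coupling equations determine the interconnection signals uniquely from the states and external inputs. Eliminating these signals leaves an ordinary state-space system, to which asymptotic stability (AS) and the $\mathscr H_2$ norm from $d$ to $z$ refer.

Write the plant's coupling as $o=\Delta s$, and drop the index $i$ to denote block-diagonal aggregates. For a well-posed plant, the feedthrough from $u$ to $y$ has rank
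$$r:=\operatorname{rank}\,C^{y\rm S}(\Delta-A^{\rm SS})^{-1}B^{{\rm S}u}.\tag{3}$$
For an ill-posed plant, set $r:=\infty$.

### 2.1 Interconnected-system analysis

Put $w_{ij}:=\operatorname{col}(o_{ij},s_{ij})$ for $i<j$ and $w_{ij}:=\operatorname{col}(s_{ij},o_{ij})$ for $i>j$. Define $w_{ij}^{\mathcal C}$ likewise, and let $w_{ij}^{\mathcal K}:=\operatorname{col}(w_{ij},w_{ij}^{\mathcal C})$. The coupling equations become $w_{ij}^{\mathcal K}=w_{ji}^{\mathcal K}$.

Choose an orthogonal matrix $(F_i\ H_i)$ with $\operatorname{im}H_i=\ker\operatorname{col}(B_i^{{\rm S}d},D_i^{yd})$, and write $d_i=F_ie_i+H_ih_i$. Only $e_i$ acts directly on $o_i$ or $y_i$. We use the familiar device of treating this part as a state, and set
$$\bar x_i:=\operatorname{col}(x_i,e_i),\qquad \bar x_i^+:=\operatorname{col}(x_i^+,0),\qquad \bar B_i:=\operatorname{diag}(B_i^{{\rm T}d}H_i,I).$$

**Definition 2.1.** A controller (2) is *$\gamma$-certified* if there are quadratic forms $V_i(\bar x_i,\xi_i)$ with matrices $X_i^{\mathcal K}\succ0$, and symmetric matrices $Z_{ij}^{\mathcal K}=-Z_{ji}^{\mathcal K}$, with two properties. First, for every $i$ and all nonzero $(\bar x_i,\xi_i,s_i,s_i^{\mathcal C})$, the local equations with $d_i=F_ie_i$ give
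$$V_i(\bar x_i^+,\xi_i^+)-V_i(\bar x_i,\xi_i)+\sum_j(w_{ij}^{\mathcal K})^\top Z_{ij}^{\mathcal K}w_{ij}^{\mathcal K}+|z_i|^2<0.\tag{4}$$
Second, the leading blocks $X_i$ of $X_i^{\mathcal K}$, which correspond to $\bar x_i$, satisfy
$$\sum_i\Big(\operatorname{trace}\bar B_i^\top X_i\bar B_i+\operatorname{trace}(D_i^{zd}H_i)^\top D_i^{zd}H_i\Big)<\gamma^2.\tag{5}$$

**Proposition 2.2.** With a $\gamma$-certified controller, the closed loop is well-posed and AS, and its $\mathscr H_2$ norm is less than $\gamma$.

*Proof.* When the coupling equations hold, the edge terms cancel in the sum of (4) over $i$. A nonzero solution of these equations with zero states and disturbances would thus give $\sum_i(V_i(\bar x_i^+,\xi_i^+)+|z_i|^2)<0$, which is impossible. The equations form a square linear system, so the loop is well-posed.

For $d=0$, the same sum shows that $\sum_iV_i$ is a strict Lyapunov function that bounds the future output energy. This gives AS.

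The squared $\mathscr H_2$ norm is the total energy of the responses to impulses along the columns of all $(F_i\ H_i)$. For $d_i(0)=F_ie$, summing (4) over vertices and time bounds the energy by $V_i(\operatorname{col}(0,e),0)$. For $d_i(0)=H_ih$, all interconnection signals, measurements and control inputs vanish at time zero. The energy is then at most
$$|D_i^{zd}H_ih|^2+V_i(\operatorname{col}(B_i^{{\rm T}d}H_ih,0),0).$$
These bounds add up to the left side of (5). ∎

**Remark 2.3.** If $B_i^{{\rm S}d}=0$ and $D_i^{yd}=0$ for all $i$, then $e_i$ is absent and Definition 2.1 is equivalent to the test in Corollary 3.1 of Steentjes et al. (2020). Indeed, (5) is their trace condition. Their dissipation inequality reduces to (4) at $d_i=0$, and it follows from (4) by a Schur complement when their weight $\rho_i$ on $|d_i|^2$ is large.

## 3. Distributed $\mathscr H_2$ controller synthesis

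Let $w_i:=\operatorname{col}_jw_{ij}$. Equation (1) with $d_i=F_ie_i$ defines matrices $T_i,U_i,C_i$ through
$$\operatorname{col}(\bar x_i,\bar x_i^+,w_i,z_i)=T_i\operatorname{col}(\bar x_i,s_i)+U_iu_i,\qquad y_i=C_i\operatorname{col}(\bar x_i,s_i).\tag{6}$$
Let $\Psi_i$ and $\Phi_i$ be basis matrices of $\ker C_i$ and $\ker(T_i\ U_i)^\top$, respectively.

The unknowns are symmetric matrices $X_i,Y_i$ of size $\dim\bar x_i$, and symmetric matrices $Z_{ij}=-Z_{ji}$, $W_{ij}=-W_{ji}$ of size $2n_{ij}$. Put $Z_i:=\operatorname{diag}_jZ_{ij}$ and $W_i:=\operatorname{diag}_jW_{ij}$. The *synthesis LMIs* consist of (5) and, for all $i$,
$$\begin{pmatrix}X_i&I\\I&Y_i\end{pmatrix}\succ0,\tag{7}$$
$$\Psi_i^\top T_i^\top\operatorname{diag}(-X_i,X_i,Z_i,I)\,T_i\Psi_i\prec0,\tag{8}$$
$$\Phi_i^\top\operatorname{diag}(-Y_i,Y_i,W_i,I)\,\Phi_i\succ0.\tag{9}$$
In the situation of Remark 2.3, these are the LMIs of Steentjes et al. (2020) with their scalars eliminated by taking $\alpha_i$ large and $\beta_i$ small.

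To a solution we attach
$$\Gamma_{ij}:=\begin{pmatrix}Z_{ij}&I\\I&W_{ij}\end{pmatrix},\qquad\pi_{ij}:=\operatorname{in}_+\Gamma_{ij}.\tag{10}$$
Congruence by $\operatorname{diag}(I,-I)$ takes $\Gamma_{ji}$ to $-\Gamma_{ij}$, so $\pi_{ji}=\operatorname{in}_-\Gamma_{ij}$.

### 3.1 Existence conditions for prescribed channel dimensions

**Proposition 3.1.** Fix $\gamma>0$ and a nonnegative array $m$. A $\gamma$-certified controller with channel dimensions $m$ exists if and only if the synthesis LMIs have a solution with
$$\pi_{ij}+\pi_{ji}\le2n_{ij}+m_{ij}+m_{ji}\quad\text{on every edge},\tag{11}$$
$$\pi(S)\le n(S)+m(S)\quad\text{for every vertex set }S.\tag{12}$$
In that case one can take $\dim\xi_i=k_i$.

*Proof.* We begin with an observation used in both directions. Take any $X_i^{\mathcal K}\succ0$ and any nonsingular symmetric $Z_{ij}^{\mathcal K}=-Z_{ji}^{\mathcal K}$. Since $Z_{ij}^{\mathcal K}$ has size $2n_{ij}+m_{ij}+m_{ji}$, the array
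$$c_{ij}:=n_{ij}+m_{ij}-\operatorname{in}_+Z_{ij}^{\mathcal K}=\operatorname{in}_-Z_{ij}^{\mathcal K}-n_{ij}-m_{ji}\tag{13}$$
is antisymmetric.

The $i$th controlled subsystem maps $p=\operatorname{col}(\bar x_i,\xi_i,s_i,s_i^{\mathcal C})$ to $\operatorname{col}(\bar x_i^+,\xi_i^+,o_i,o_i^{\mathcal C},z_i)$. Its matrix has the form $A+B\Theta_iC$, with $Cp=\operatorname{col}(\xi_i,s_i^{\mathcal C},y_i)$. Inequality (4) says that a matrix $P_i$ is negative definite on the graph of this map. Up to a reordering of coordinates,
$$P_i=\operatorname{diag}\big(-X_i^{\mathcal K},X_i^{\mathcal K},\operatorname{diag}_jZ_{ij}^{\mathcal K},I\big),\qquad\text{so}\qquad \operatorname{in}_-P_i=\dim p+\sum_jc_{ij}.\tag{14}$$

Lemma A.1 therefore applies at every vertex if $c$ is a circulation. Its two subspaces are $\operatorname{im}T_i\Psi_i$ and $\operatorname{im}\Phi_i$, padded with zeros in all controller coordinates. We obtain the following statement.

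> (∗) If $c$ is a circulation, then matrices $\Theta_i$ satisfying (4) exist if and only if (8) and (9) hold, with $X_i,Y_i,Z_{ij},W_{ij}$ the leading blocks of $X_i^{\mathcal K},(X_i^{\mathcal K})^{-1},Z_{ij}^{\mathcal K},(Z_{ij}^{\mathcal K})^{-1}$.

($\Rightarrow$) As (4) is strict, we may perturb the pairs $Z_{ij}^{\mathcal K}=-Z_{ji}^{\mathcal K}$ to make them nonsingular. By (4), $\operatorname{in}_-P_i\ge\dim p$, so $\sum_jc_{ij}\ge0$ for every $i$. These sums add up to zero by antisymmetry. Hence $c$ is a circulation, and (∗) gives (8) and (9).

By Lemma A.2, the matrix in (7) is positive semidefinite. Since $X_i\succ0$, adding a small positive multiple of $I$ to $Y_i$ gives (7) and preserves (9). Lemma A.2 also gives $\pi_{ij}\le\operatorname{in}_+Z_{ij}^{\mathcal K}$, that is,
$$c_{ij}\le n_{ij}+m_{ij}-\pi_{ij}.\tag{15}$$
Summing (15) over the two directions of an edge gives (11). Summing it over a cut gives (12).

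($\Leftarrow$) By (11), (12) and Lemma A.3, some circulation $c$ satisfies (15). For each edge with $i<j$, Lemma A.2 completes $(Z_{ij},W_{ij})$ to a nonsingular $Z_{ij}^{\mathcal K}$ with $n_{ij}+m_{ij}-c_{ij}$ positive and $n_{ij}+m_{ji}-c_{ji}$ negative eigenvalues. This matrix has the required size. With $Z_{ji}^{\mathcal K}:=-Z_{ij}^{\mathcal K}$, the array (13) is the chosen circulation.

Next put $D:=X_i-Y_i^{-1}\succ0$, $J:=\operatorname{col}(I_{k_i},0)$ and
$$X_i^{\mathcal K}:=\begin{pmatrix}X_i&DJ\\J^\top D&J^\top DJ\end{pmatrix}.\tag{16}$$
The Schur complement of the lower right block is $Y_i^{-1}+R$, where
$$R:=D-DJ(J^\top DJ)^{-1}J^\top D\succeq0,\qquad RJ=0.$$
Thus $X_i^{\mathcal K}\succ0$, and its inverse has leading block $\tilde Y_i=(Y_i^{-1}+R)^{-1}\preceq Y_i$.

We claim that (9) still holds with $\tilde Y_i$. Take a nonzero $\operatorname{col}(a,b,v,\zeta)\in\operatorname{im}\Phi_i$, partitioned as in (6), and write $b=\operatorname{col}(b_x,b_e)$. The second block of $\bar x_i^+$ is zero, so changing $b_e$ keeps the vector in $\operatorname{im}\Phi_i$.

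If only $b_e$ is nonzero, the quadratic form is positive because $\tilde Y_i\succ0$. Otherwise, $RJ=0$ gives
$$b^\top\tilde Y_ib\ \ge\ b_x^\top(J^\top\tilde Y_i^{-1}J)^{-1}b_x=b_x^\top(J^\top Y_i^{-1}J)^{-1}b_x=\min_{b_e}b^\top Y_ib.$$
Also $-a^\top\tilde Y_ia\ge-a^\top Y_ia$. The new form is therefore at least the old form evaluated at the minimizing $b_e$, which is positive. This proves the claim.

Now (∗) provides the $\Theta_i$, with $\dim\xi_i=k_i$. Condition (5) is unchanged. ∎

### 3.2 Convex existence conditions

Conditions (11) and (12) are not convex. We show that they need not be imposed, because every solution of the LMIs meets them for a small $m$. The key step is that the LMIs themselves limit the inertia across each cut. The proof works with hidden and attainable signals, in the spirit of Willems and Trentelman (2002).

**Lemma 3.2.** Every solution of (7)–(9) satisfies, for all $S$,
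$$\pi(S)\le3n(S)+\min\{n(S),r\}.$$

*Proof.* Let $Z_S$ and $W_S$ be block diagonal with blocks $Z_{ij}$ and $W_{ij}$, for $i\in S$, $j\notin S$. The matrix
$$\Gamma_S:=\begin{pmatrix}Z_S&I\\I&W_S\end{pmatrix}$$
has size $4n(S)$ and has $\pi(S)$ positive eigenvalues. This settles the case $r\ge n(S)$. Assume $r<n(S)$, so that the plant is well-posed. It suffices to find a subspace of dimension at least $n(S)-r$ on which $\Gamma_S$ is negative semidefinite.

A *static solution* on a vertex set is a choice of $(s_i,u_i)$ at its vertices such that, with all $\bar x_i=0$ in (6), the equations $w_{ij}=w_{ji}$ hold on the edges inside the set. Its *boundary value* is the vector in $\mathbb R^{2n(S)}$ formed by its signals $w$ on the cut edges. Define three spaces of boundary values:

- $\mathcal B$, from static solutions on $S$ with $u=0$;
- $\mathcal Q$, from all static solutions on the complement of $S$;
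- $\mathcal N$, from static solutions on the whole graph with $y=0$ and with $u_i=0$ for $i\in S$.

*Dimensions.* For static solutions on $S$ with $u=0$, the unknowns $s_i$ outnumber the scalar equations by $n(S)$. Such a solution with zero boundary value extends by zero to the whole graph, so it vanishes by well-posedness. Hence $\dim\mathcal B\ge n(S)$ and
$$\dim(\mathcal B\cap\mathcal Q)\ge\dim\mathcal Q-n(S).$$
The space $\mathcal B\cap\mathcal Q$ consists of the boundary values of static solutions on the whole graph with $u_i=0$ for $i\in S$. By (3), requiring $y=0$ imposes at most $r$ independent conditions on these solutions. Therefore
$$\mathcal N\subseteq\mathcal Q,\qquad\dim\mathcal N\ge\dim\mathcal Q-n(S)-r.\tag{17}$$

*The form $Z_S$ on $\mathcal N$.* For a static solution defining $w\in\mathcal N$, inequality (8) and $X_i\succ0$ give $w_i^\top Z_iw_i\le0$ for all $i\in S$. In the sum over $S$ the inner edges cancel, leaving $w^\top Z_Sw\le0$.

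*The form $W_S$ on $\mathcal Q^\perp$.* Let $v\in\mathcal Q^\perp$, and denote its components by $v_{ji}$, for $j\notin S$, $i\in S$. Regard $\sum v_{ji}^\top w_{ji}$ as a linear functional of the free variables $(s_j,u_j)_{j\notin S}$, with $\bar x_j=0$. It vanishes whenever all differences $w_{jl}-w_{lj}$ with $j,l\notin S$ vanish. It is thus a linear combination of their entries.

Consequently there are vectors $v_{jl}=-v_{lj}$, for $j,l\notin S$, such that $\sum_{j\notin S}v_j^\top w_j=0$ identically, where $v_j:=\operatorname{col}_lv_{jl}$. The summands depend on disjoint variables, so each of them vanishes. If $\bar x_j$ is now allowed to vary, we get $v_j^\top w_j=-a_j^\top\bar x_j$ for some vector $a_j$. This means that $\operatorname{col}(a_j,0,v_j,0)\in\operatorname{im}\Phi_j$, and (9) yields
$$v_j^\top W_jv_j\ge a_j^\top Y_ja_j\ge0.$$
In the sum over $j\notin S$ the inner edges cancel. Since $W_{ji}=-W_{ij}$, what remains is $v^\top W_Sv\le0$.

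Finally, $v^\top w=0$ for $w\in\mathcal N$ and $v\in\mathcal Q^\perp$. So $\Gamma_S$ is negative semidefinite on $\mathcal N\times\mathcal Q^\perp$. By (17), this space has dimension at least $n(S)-r$. ∎

The main result follows from Proposition 3.1, Lemma 3.2 and two flow problems.

**Theorem 3.3.** For every plant (1) and every $\gamma>0$, the following are equivalent.

1. There is a $\gamma$-certified controller, of any order and with any channel dimensions.
2. The synthesis LMIs (5), (7), (8), (9) are feasible.
3. There is a $\gamma$-certified controller with $\dim\xi_i=k_i$ and
$$m_{ij}+m_{ji}\le2n_{ij}+\min\{n_{ij},r\}\quad\text{on every edge}.$$
4. There is a $\gamma$-certified controller with $\dim\xi_i=k_i$ and $M\le N+\mu$.

In particular, if $r=0$, statement 3 gives $M\le N$.

*Proof.* Statements 3 and 4 each imply 1, and 1 implies 2 by Proposition 3.1.

Assume 2. For $i<j$, add $\varepsilon I$ to $Z_{ij}$ and $W_{ij}$, and subtract it from $Z_{ji}$ and $W_{ji}$. For small $\varepsilon>0$, the LMIs remain valid and every $\Gamma_{ij}$ is nonsingular. Then $\tau:=\pi-2n$ is antisymmetric, with $|\tau_{ij}|\le2n_{ij}$.

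Given any circulation $c$, define
$$g:=\tau+c,\qquad m_{ij}:=\max\{0,n_{ij}+g_{ij}\}.\tag{18}$$
Then (15) holds, and hence so do (11) and (12). Proposition 3.1 gives a $\gamma$-certified controller with these dimensions and with $\dim\xi_i=k_i$. As $g$ is antisymmetric,
$$m_{ij}+m_{ji}=2n_{ij}+\max\{0,|g_{ij}|-n_{ij}\}.\tag{19}$$
It remains to choose $c$.

*Statement 3.* Put $a_{ij}:=3n_{ij}+\min\{n_{ij},r\}-\pi_{ij}$. Then $a_{ij}+a_{ji}\ge2n_{ij}\ge0$. We also have
$$\sum_{i\in S,\,j\notin S}\min\{n_{ij},r\}\ge\min\{n(S),r\},$$
so Lemma 3.2 gives $a(S)\ge0$ for all $S$. By Lemma A.3 there is a circulation $c\le a$. It satisfies $g_{ij}\le n_{ij}+\min\{n_{ij},r\}$ in both directions of every edge. Statement 3 follows from (19).

*Statement 4.* Consider the following minimum-cost flow problem, with variables $f_{ij},f'_{ij}$ for both directions of every edge:
$$\min\sum_{i,j}f'_{ij}\quad\text{subject to}\quad0\le f_{ij}\le n_{ij},\quad f'_{ij}\ge0,\quad\sum_jg_{ij}=\sum_j\tau_{ij}\ \ \forall i,\tag{20}$$
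where $g_{ij}:=f_{ij}+f'_{ij}-f_{ji}-f'_{ji}$. It is feasible, with $f=0$ and $f'_{ij}=\max\{0,\tau_{ij}\}$, and its cost is nonnegative. Its linear programming dual is
$$\max_\phi\ \sum_{i<j}\Big(\tau_{ij}(\phi_i-\phi_j)-n_{ij}|\phi_i-\phi_j|\Big)\quad\text{subject to }|\phi_i-\phi_j|\le1\text{ on all edges}.$$
The data are integers and the incidence matrix of a directed graph is totally unimodular. Both problems therefore have integer optimal solutions with equal values (Schrijver, 2003).

For an integer feasible $\phi$, let $S$ be the set of vertices at which $\phi_i$ is even. On an edge, $|\phi_i-\phi_j|$ equals one if the edge crosses this cut and zero otherwise. Since $|\tau_{ij}|\le2n_{ij}$, the dual value is at most $n(S)\le\mu$.

For an integer minimizer of (20), the array $c:=g-\tau$ is a circulation, and $g_{ij}-n_{ij}\le f'_{ij}$. Summing (19) over the edges gives $M\le N+\sum f'_{ij}\le N+\mu$. ∎

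**Remark 3.4.** The controllers in statements 3 and 4 may differ. Statement 3 gives $m_{ij}\le3n_{ij}$, and (11), (12) remain true when $m$ increases. The theorem thus contains the existence result with $m_{ij}=3n_{ij}$ of Steentjes et al. (2020). As in that paper, the controller network may contain algebraic loops, and well-posedness is guaranteed for the closed loop.

### 3.3 Decentralized existence conditions

**Corollary 3.5.** A $\gamma$-certified controller with $m=0$ exists if and only if the synthesis LMIs have a solution with $W_{ij}=Z_{ij}^{-1}$ on every edge and
$$\sum_j\operatorname{in}_+Z_{ij}=\sum_jn_{ij}\quad\text{for all }i.\tag{21}$$

*Proof.* We have $\operatorname{rank}\Gamma_{ij}=2n_{ij}+\operatorname{rank}(I-W_{ij}Z_{ij})$. For $m=0$, condition (11) therefore means $W_{ij}=Z_{ij}^{-1}$. In that case $\pi_{ij}=\operatorname{in}_+Z_{ij}$ and $n-\pi$ is antisymmetric. Then (12) holds exactly when all row sums of $n-\pi$ vanish. ∎

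Condition (21) is used tacitly in Proposition 3.4 of Steentjes et al. (2020), and it holds for their passivity supply functions. It cannot be dropped. Take $o_1=0$, $y_1=z_1=s_1$, $x_2^+=d_2$ and $o_2=x_2+u_2$, with no measurement at vertex 2. The LMIs are feasible for every $\gamma>0$ with $Z_{12}=W_{12}=I_2$. Yet every stabilizing decentralized controller leaves the $\mathscr H_2$ norm equal to one.

### 3.4 Controller construction

**Algorithm 3.6.**

1. Solve the synthesis LMIs, perturb the solution so that all $\Gamma_{ij}$ are nonsingular, and compute $\pi$.
2. For the edgewise bound, find a circulation with $c_{ij}\le3n_{ij}+\min\{n_{ij},r\}-\pi_{ij}$. For the bound on $M$, obtain $c$ from (20). Define $m$ by (18).
3. Construct $Z_{ij}^{\mathcal K}$ as in the proof of Lemma A.2, with the inertia prescribed by (13). Construct $X_i^{\mathcal K}$ from (16).
4. Solve (4) for each $\Theta_i$ by the construction behind Lemma A.1 (Scherer, 2001).

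Step 2 is a single network flow problem on the plant's graph. Steps 3 and 4 involve one edge or one vertex at a time.

## 4. Examples

### 4.1 Networks that attain the bounds

We assemble plants from three types of *link*. A link joins a tail vertex to a head vertex and uses one scalar interconnection signal $w$. Each scalar state has its own disturbance and obeys $x^+=d$.

| Link | Direction of $w$ | At the tail | At the head |
|---|---|---|---|
| A | tail to head | state $x$; $\ w=x$, $\ y=x$ | $z=u-w$ |
| B | head to tail | state $x$; $\ y=x$, $\ z=w-x$ | $w=u$ |
| C | head to tail | state $x$; $\ y=x$, $\ y'=w$, $\ z=w-x$ | state $x'$; $\ w=x'+u'$, $\ z'=u-w$ |

Given a graph with dimensions $n_{ij}$, orient each edge from a tail to a head. Place on it $n_{ij}$ links of type A and $n_{ij}$ further links, each of type B or C. Different links share no variables. We call the result a *link network*. It has $A_i^{\rm SS}=0$, $B_i^{{\rm S}d}=0$ and $D_i^{yd}=0$, and $r$ equals the number of C links.

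Call a controller (2) *admissible* if the closed loop is well-posed and AS with $\mathscr H_2$ norm less than $1/2$. Its order is arbitrary, and it need not be certified.

**Theorem 4.1.** For every link network, the synthesis LMIs are feasible for all $\gamma>0$. Moreover, the following hold for every graph and all dimensions $n_{ij}$.

- **(a)** There is a link network with $r=0$ for which every admissible controller has $M\ge N$.
- **(b)** If no edge lies inside $S$ and $t$ is an integer with $0\le t\le n(S)$, there is a link network with $r=t$ for which every admissible controller has $m(S)\ge2n(S)+t$.
- **(c)** There is a link network for which every $\frac12$-certified controller has $M\ge N+\mu$.

*Proof.* *Feasibility.* Take all unknowns diagonal, with $X=\varepsilon$ and $Y=2/\varepsilon$ for each state. As seen from the tail, take $W=3/\varepsilon$ on every link, $Z=2$ on A and C links, and $Z=-2$ on B links. Then (7) holds, and (5) holds for small $\varepsilon>0$.

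Inequalities (8) and (9) split over the links. In (9), the coordinates paired with next states are free and contribute positive terms. The remaining conditions are listed below, and all of them hold.

| Link | (8) at tail | (8) at head | (9) at tail | (9) at head |
|---|---|---|---|---|
| A | void | $1-Z<0$ | $W-Y>0$ | void |
| B | $1+Z<0$ | void | $W-Y+1>0$ | void |
| C | void | $1-X-Z<0$ | $W-Y+1>0$ | void |

*Parts (a) and (b).* We claim that every admissible controller satisfies
$$\sum_jm_{ij}\ge\dim y_i\tag{22}$$
at each vertex $i$ that is not the head of a C link.

Suppose not. Then there is $\eta\ne0$ such that $(\xi_i,s_i^{\mathcal C},y_i)=(0,0,\eta)$ produces $o_i^{\mathcal C}=0$. On the links with tail $i$, give the states $x,x'$ the values that $\eta$ assigns to $y,y'$. Set all other plant states and all controller states to zero. This closed-loop state is reached at time one by an impulse $d(0)$ of norm $|\eta|$.

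At this state, let all controller channels be zero, let $y_i=\eta$, and let $y_l=0$ and $u_l=0$ for $l\ne i$. Let $u_i$ be the value produced by $\Theta_i$. These values solve the loop equations. Indeed, the only control inputs that affect a measurement are the inputs $u'$, and none of them belongs to vertex $i$. By well-posedness, they are the actual signals.

On the links with tail $i$, we then have $z=-x$ for types A and B. For type C,
$$z^2+z'^2=(x'-x)^2+x'^2\ge\tfrac14(x^2+x'^2).$$
Thus $|z(1)|\ge|d(0)|/2$, which contradicts admissibility. This proves (22).

For (a), use only A and B links. Then $\sum_i\dim y_i=N$, and summing (22) gives $M\ge N$.

For (b), orient all edges meeting $S$ away from $S$. Place exactly $t$ links of type C on these edges and none elsewhere. Summing (22) over $i\in S$ gives $m(S)\ge2n(S)+t$.

*Part (c).* Choose $S$ with $n(S)=\mu$. Orient the cut edges away from $S$ and the other edges arbitrarily. Use only A and C links. For $\gamma=1/2$, conditions (5) and (7) force $X_l\prec\frac14I$ and $Y_l\succ4I$ for all $l$.

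Fix an edge with tail $i$ and head $j$. Evaluate (8) at $j$ with the variables of all other edges equal to zero, so that $y_j=0$. The vector $w=w_{ji}$ is then arbitrary, with $|z_j|=|w|$ and $|x_j|\le|w|$. For $w\neq0$ we obtain
$$w^\top Z_{ij}w>|w|^2-x_j^\top X_jx_j\ge\tfrac34|w|^2.$$

Next take a nonzero $v\in\mathbb R^{2n_{ij}}$, with one entry per link of this edge. At vertex $i$, the relation $w-x=0$ holds on A links, and $w-x-z=0$ holds on C links. Combining these relations with coefficients $v$ gives a vector in $\operatorname{im}\Phi_i$. Its edge component is $v$, its state component $a$ has $|a|=|v|$, and its output component $\zeta$ has $|\zeta|\le|v|$. Its other components vanish. By (9),
$$v^\top W_{ij}v>a^\top Y_ia-|\zeta|^2\ge3|v|^2.$$

Hence $\Gamma_{ij}\succ0$, so $\pi_{ij}=4n_{ij}$ and $\pi_{ji}=0$ for every solution of the LMIs. Now apply Proposition 3.1. Condition (12) gives $m(S)\ge3\mu$. Condition (11) shows that the edges outside the cut carry at least $N-2\mu$ controller channels. Therefore $M\ge N+\mu$. ∎

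Part (b) has three consequences that hold for all controllers (2), certified or not.

- For $L=2$, the edgewise bound of Theorem 3.3 is attained for every $n_{12}$ and every $r\le n_{12}$.
- On a bipartite graph, take $S$ to be one side and $t=n(S)$. Then $M\ge3N/2=N+\mu$.
- On any graph, take $S$ to be a non-isolated vertex and $t=n(S)$. This shows that a uniform rule $m_{ij}\le\kappa n_{ij}$ fails for every $\kappa<3$. The savings in Theorem 3.3 thus depend on adapting the channels to the plant.

**Example 4.2.** Orient a triangle cyclically, and place one A link and one C link on each edge. The plant is a direct sum of three independent problems. By Theorem 4.1(b), each of them alone needs three channels to reach a norm below $1/2$. For the whole network, however, the diagonal solution above has $\pi(S)=4$ and $n(S)=2$ on every nontrivial cut. Conditions (11) and (12) then hold with $m=n$. So six channels, rather than nine, achieve any $\gamma>0$. No construction that treats the three problems separately can do this.

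### 4.2 Channel counts

Table 1 compares the guarantees. The oscillator networks of Steentjes et al. (2020) have $A_i^{\rm SS}=0$ and $B_i^{{\rm S}u}=0$, hence $r=0$. On their cycle of 10,000 oscillators, the same $\mathscr H_2$ bound is therefore achieved with 20,000 channels instead of 60,000.

*Table 1. Number of controller channels that suffices whenever the LMIs are feasible, with $n_{ij}=1$ on every edge.*

| Graph | Steentjes et al. (2020) | Theorem 3.3, any $r$ | Theorem 3.3, $r=0$ |
|---|---|---|---|
| Tree | $6(L-1)$ | $3(L-1)$ | $2(L-1)$ |
| Cycle | $6L$ | $2L+2\lfloor L/2\rfloor$ | $2L$ |
| Complete | $3L(L-1)$ | $L(L-1)+\lfloor L^2/4\rfloor$ | $L(L-1)$ |

## 5. Conclusions

The channel dimensions of certified distributed $\mathscr H_2$ controllers are governed by inertia conditions on the edges and cuts of the graph. Solving one flow problem after the LMIs lowers the channel count from $3N$ to at most $N+\mu$, and to $N$ for well-posed plants without feedthrough from $u$ to $y$. The certified bound and the controller order are unchanged. The extended certificate also covers measurement noise and disturbances in the interconnections.

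The certificate remains a sufficient condition for the $\mathscr H_2$ bound, and we have not reduced its conservatism. On non-bipartite graphs, we have proved that $N+\mu$ is optimal only among certified controllers.

## Appendix A. Auxiliary lemmas

**Lemma A.1** (elimination; Helmersson, 1999; Scherer, 2001). Let $P$ be symmetric of size $a+b$, with $a$ negative and $b$ positive eigenvalues. Let $A\in\mathbb R^{b\times a}$, and let $B,C$ have compatible sizes. There is a $\Theta$ such that $P$ is negative definite on $\operatorname{im}\operatorname{col}(I,A+B\Theta C)$ if and only if

- $P$ is negative definite on $\{\operatorname{col}(p,Ap):Cp=0\}$, and
- $P^{-1}$ is positive definite on $\{\operatorname{col}(-A^\top v,v):B^\top v=0\}$.

The second subspace is the orthogonal complement of the set of all vectors $\operatorname{col}(p,Ap+Bq)$.

The next lemma is a form of the completion used by Dullerud and D'Andrea (2004) and Langbort et al. (2004). We include a proof that also covers singular data.

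**Lemma A.2.** Let $Z,W$ be symmetric of equal size, and put $\Gamma:=\begin{pmatrix}Z&I\\I&W\end{pmatrix}$. There is a nonsingular symmetric $\hat Z$ with $a$ positive and $b$ negative eigenvalues, such that $Z$ and $W$ are the leading blocks of $\hat Z$ and $\hat Z^{-1}$, if and only if $a\ge\operatorname{in}_+\Gamma$ and $b\ge\operatorname{in}_-\Gamma$.

*Proof.* Given $\hat Z$, put $E:=\operatorname{col}(I,0)$. Then $\Gamma=(E\ \ \hat Z^{-1}E)^\top\hat Z\,(E\ \ \hat Z^{-1}E)$, which gives necessity.

Conversely, let $\Sigma:=\operatorname{diag}(I_a,-I_b)$. An eigendecomposition, padded with zero rows, gives $\Gamma=(Q_1\ Q_2)^\top\Sigma\,(Q_1\ Q_2)$. Let $Q_3$ be a basis matrix of $\ker Q_2^\top\Sigma$. Since $Q_2^\top\Sigma Q_1=I$, the matrix $Q:=(Q_1\ Q_3)$ is invertible, and the first block row of $Q^{-1}$ is $Q_2^\top\Sigma$. Put $\hat Z:=Q^\top\Sigma Q$. Its leading block is $Q_1^\top\Sigma Q_1=Z$, and that of its inverse is $Q_2^\top\Sigma Q_2=W$. ∎

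**Lemma A.3** (Hoffman, 1960; see Schrijver, 2003, Chapter 11). Given an array $a$, there is an integer circulation with $c_{ij}\le a_{ij}$ for all $i,j$ if and only if $a_{ij}+a_{ji}\ge0$ on every edge and $a(S)\ge0$ for every $S$.

This is Hoffman's circulation theorem with bounds $-a_{ji}\le c_{ij}\le a_{ij}$ on the arcs $(i,j)$, $i<j$.
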